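# The optimal number of matrix-vector products for 3D contact problems with small Coulomb friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete contact problems with Coulomb friction are commonly solved by an outer loop for the slip bounds and an inner loop for a quadratic program. We determine how much can be gained by merging the two loops. Let the spectrum of the matrix lie in a known interval with endpoint ratio $\kappa>1$, and let the coefficient of friction satisfy $0<\mathcal F<2\sqrt\kappa/(\kappa-1)$. In the worst case over all such problems of all sizes, the best convergence factor per matrix-vector product is

$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\left(\mathcal F+\sqrt{1+\mathcal F^2}\right).$$

It is attained by a one-loop algorithm. For the joint error in forces and displacements, relative to the initial error in the energy norm, this algorithm is exactly minimax after every number of products, even among randomized methods. We also find the optimal factor for general Lipschitz slip bounds whose values arrive with a prescribed delay.

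**Keywords:** contact problems; Coulomb friction; convergence rate; lower bounds; heavy ball method

**AMS Subject Classification:** 65K15; 90C60; 74M10

## 1. Introduction

The subject of this paper is the implicit problem

$$x^*=\operatorname*{arg\,min}_{x\in\Omega(\mathcal F x^*_\nu)}\ \tfrac12x^\top Ax-x^\top b, \tag{1}$$

where $A\in\mathbb R^{3m\times3m}$ is symmetric and positive definite, $b\in\mathbb R^{3m}$, $\mathcal F>0$, and

$$\Omega(g)=\{x\in\mathbb R^{3m}:\ x_{\nu,i}\ge0,\ \|x_{\tau,i}\|\le g_i,\ i=1,\dots,m\},\qquad g\in\mathbb R^m_+ .$$

It is the dual form of the discrete 3D contact problem with Coulomb friction. The components $x_{\nu,i}\in\mathbb R$ and $x_{\tau,i}\in\mathbb R^2$ are the normal and tangential forces at the $i$th contact node, and $w^*=b-Ax^*$ collects the relative contact displacements. Since $A$ is normally available only through its action on vectors, the cost of a solver is measured by the number of products with $A$. We assume that positive bounds on the spectrum are known. Dividing $A$ and $b$ by their geometric mean, we may suppose that

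$$\text{the eigenvalues of }A\text{ lie in }[\kappa^{-1/2},\kappa^{1/2}],\qquad\kappa>1. \tag{2}$$

The classical approach freezes the slip bounds $g$, solves the resulting convex problem with Tresca friction, and updates $g$. These successive approximations converge for small $\mathcal F$ [6]; see [10, 12] for related contraction and uniqueness results. Kučera, Machalová, Netuka and Ženčák [9] merge the two loops. Their Algorithm PFC updates $g$ in every interior-point iteration. It saves products in most of their experiments, but it has no convergence proof. This suggests a question. *Can the loops be merged so well that their costs add instead of multiply, and what is the least number of products that any method needs?*

Rates are known for the inner problem. The active set algorithms of [2, 8] have convergence factors $1-O(1/\kappa)$. Recent projected and proximal methods for smooth, strongly convex functions reach $1-\kappa^{-1/2}$ [11, 17]. These results do not apply to (1), because the Coulomb law is not monotone. Semismooth Newton methods [3, 7] treat (1) directly, but their superlinear convergence is local and each step needs a linear solve. Sharp lower bounds are available for linear systems [14] and for black-box contractions [15]. We are not aware of any for Coulomb friction.

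To state our answer, put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \mathcal F_c=\frac{2\sqrt\kappa}{\kappa-1}=\frac{1-\rho^2}{2\rho},\qquad\theta_0=\rho\left(\mathcal F+\sqrt{1+\mathcal F^2}\right).$$

For an initial guess $y^{(0)}$ and a computed pair $(x,w)$, let

$$R=\|y^{(0)}-x^*\|_A,\qquad err(x,w)^2=\|x-x^*\|^2+\|w-w^*\|^2 .$$

We prove that, for $0<\mathcal F<\mathcal F_c$ and every $k\ge0$,

$$\min_{\text{methods}}\ \sup_{m,A,b,y^{(0)}}\ \frac{\mathsf E\,err(x,w)^2}{R^2}=\frac{2(\rho^2+\theta_0^2)}{1-\rho^2}\,\theta_0^{2k}. \tag{3}$$

The supremum is over the data satisfying (2) and $R>0$. The minimum is over all deterministic or randomized methods that use $k$ products besides $Ay^{(0)}$.

The worst-case contraction factor of the successive approximations is $\psi=\mathcal F/\mathcal F_c$. For large $\kappa$, formula (3) says that about $\sqrt\kappa/(2(1-\psi))$ products are needed per unit decrease of $\ln err$. Thus the costs of the two loops do multiply, however the loops are merged. On the other hand, this cost is attained without any control of inner precision.

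Section 2 contains an inequality for the contact conditions. The algorithm is described in Section 3 and analyzed in Section 4. Section 5 treats its termination and a variant with inner loops. The lower bounds are proved in Section 6, and Section 7 discusses the scope of the results.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $z^+$ is the componentwise non-negative part of $z$. The symbol $\mathsf E$ denotes expectation. For $t>0$ we write $\gamma(t)=t+\sqrt{1+t^2}$, so that $\gamma(t)-1/\gamma(t)=2t$ and $\gamma(\mathcal F_c)=1/\rho$.

## 2. Notation and preliminaries

It costs nothing to allow a more general friction law. Let $G:\mathbb R^m_+\to\mathbb R^m_+$ satisfy $\|G(z)-G(z')\|\le\mathcal F\|z-z'\|$, and consider

$$x^*=\operatorname*{arg\,min}_{x\in\Omega(G(x^*_\nu))}\ \tfrac12x^\top Ax-x^\top b. \tag{4}$$

Problem (1) is the case $G(z)=\mathcal Fz$. Node-dependent, capped and non-local slip bounds are included as well.

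We call a pair $(x,w)$ *$g$-admissible* if $x$ is the projection of $x+w$ onto $\Omega(g)$. Equivalently,

$$x_\nu\ge0,\quad w_\nu\le0,\quad x_\nu^\top w_\nu=0,\qquad\|x_{\tau,i}\|\le g_i,\quad x_{\tau,i}^\top w_{\tau,i}=g_i\|w_{\tau,i}\| \tag{5}$$

for all $i$. The minimizer $x(g)$ of the objective over $\Omega(g)$ is characterized by the $g$-admissibility of $(x(g),b-Ax(g))$. Hence the solutions of (4) correspond one-to-one to the fixed points of $\Psi(g)=G(x_\nu(g))$.

**Lemma 2.1** *Let $(x,w)$ be $g$-admissible and $(x',w')$ be $g'$-admissible. Put $\delta x=x-x'$, $\delta w=w-w'$, $\delta g=g-g'$. For every $t>0$ and $\gamma=\gamma(t)$,*

$$\|\delta x-\delta w\|^2\le\gamma^2\|\delta x+\delta w\|^2+(\gamma^2-1)\left(t^{-2}\|\delta g\|^2-\|\delta x_\nu\|^2\right). \tag{6}$$

*Proof* Let $\beta=(\gamma^2+1)/(\gamma^2-1)$, so that $\beta^2-1=t^{-2}$. After division by $\gamma^2-1$, inequality (6) becomes

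$$\|\delta x\|^2+\|\delta w\|^2+2\beta\,\delta x^\top\delta w\ge\|\delta x_\nu\|^2-t^{-2}\|\delta g\|^2. \tag{7}$$

By (5), $\delta x_\nu^\top\delta w_\nu\ge0$. The normal components therefore contribute at least $\|\delta x_\nu\|^2$ to the left-hand side. For the tangential components, (5) gives

$$\delta x_{\tau,i}^\top\delta w_{\tau,i}\ge(g_i-g_i')\left(\|w_{\tau,i}\|-\|w'_{\tau,i}\|\right)\ge-|\delta g_i|\,\|\delta w_{\tau,i}\|.$$

Put $s=\min\{|\delta g_i|,\|\delta x_{\tau,i}\|\}$ and $u=\|\delta w_{\tau,i}\|$. The last estimate and the Cauchy–Schwarz inequality yield $\delta x_{\tau,i}^\top\delta w_{\tau,i}\ge-su$. So the tangential contribution of the $i$th node is at least

$$s^2+u^2-2\beta su\ge-(\beta^2-1)s^2\ge-t^{-2}\,\delta g_i^2 .$$

Summation over $i$ proves (7). ■

The next lemma is a quantitative form of the classical contraction property [6].

**Lemma 2.2** *Under (2), $\Psi$ is Lipschitz continuous with the constant $\psi=\mathcal F/\mathcal F_c$. In particular, (4) has exactly one solution if $\mathcal F<\mathcal F_c$.*

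*Proof* For $x=x(g)$ and $x'=x(g')$ we have $\delta w=-A\,\delta x$. Every eigenvalue $\lambda$ of $A$ satisfies $|1-\lambda|\le\rho(1+\lambda)$, so that $\|\delta x+\delta w\|\le\rho\|\delta x-\delta w\|$. Now (6) with $t=\mathcal F_c$ and $\gamma=1/\rho$ gives $\|\delta x_\nu\|\le\|\delta g\|/\mathcal F_c$. The last assertion follows from the Banach fixed-point theorem. ■

*Remark 1* The constant $\psi$ is attained for (1) with $m=1$. Let $A$ have the eigenvalue $\kappa^{-1/2}$ on $(\sqrt\kappa,1,0)^\top$ and $\kappa^{1/2}$ on the orthogonal complement. Then $a_{12}/a_{11}=-1/\mathcal F_c$. While the node is pressed to the obstacle and slides along the first tangential axis, $\Psi(g)=\mathcal F(b_1-a_{12}g)/a_{11}$.

For an integer $\ell\ge0$, let $\theta_\ell$ be the positive root of

$$\frac{\theta^\ell}{2}\left(\frac\theta\rho-\frac\rho\theta\right)=\mathcal F. \tag{8}$$

The left-hand side is non-positive on $(0,\rho]$, increases without bound on $[\rho,\infty)$, and equals $\mathcal F_c$ at $\theta=1$. Hence the root is unique, and $\theta_\ell<1$ if and only if $\mathcal F<\mathcal F_c$. The root $\theta_0$ is the number from Section 1, and $\theta_1=\sqrt{\rho^2+2\rho\mathcal F}$. We will use the notation

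$$t_\ell=\mathcal F\theta_\ell^{-\ell},\qquad C_\ell=\frac{2(\rho^2+\theta_\ell^2)}{1-\rho^2}.$$

Equation (8) says that $\theta_\ell=\rho\,\gamma(t_\ell)$.

## 3. Algorithm

The algorithm depends on the *lag* $\ell$, which is the age of the normal forces that determine the slip bounds. The choice $\ell=0$ is the one that attains (3). The choice $\ell=1$ takes the bounds from the preceding iterate, as Algorithm PFC of [9] does.

**Algorithm HB($\ell$):** Given $y^{(0)}\in\mathbb R^{3m}$. Put $y^{(-1)}=y^{(0)}$, $x_\nu^{(j)}=(y^{(0)}_\nu)^+$ for $j<0$, and $k:=0$.

(1°) Compute
$$p^{(k)}=y^{(k)}+b-Ay^{(k)}+\frac{2\rho^2}{1-\rho^2}\left(y^{(k)}-y^{(k-1)}\right).$$

(2°) Put $x_\nu^{(k)}=(p_\nu^{(k)})^+$ and then $g^{(k)}=G(x_\nu^{(k-\ell)})$.

(3°) For each $i$, let $x^{(k)}_{\tau,i}$ be the projection of $p^{(k)}_{\tau,i}$ onto the disc of radius $g_i^{(k)}$ centered at the origin. Put $w^{(k)}=p^{(k)}-x^{(k)}$.

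(4°) Put $y^{(k+1)}=(1-\rho^2)x^{(k)}+\rho^2y^{(k-1)}$, increase $k$ by one, and go to (1°).

The pair $(x^{(k)},w^{(k)})$ is $g^{(k)}$-admissible, and it costs $k$ products besides $Ay^{(0)}$. For $\ell=0$ it satisfies the contact and friction conditions exactly.

If the projections are omitted, the sequence $\{y^{(k)}\}$ is that of Polyak's heavy ball method [16]. For $\ell=0$, steps (2°) and (3°) form the nodal mapping of Alart and Curnier [1].

## 4. Convergence analysis

We compare the sum and the difference of the errors in $x$ and $w$. This is also how the Peaceman–Rachford splitting is analyzed [4], but there each step requires a linear solve. Here the solve is replaced by the orthogonal dilation of a symmetric contraction [5], an idea that we borrow from the treatment of Chebyshev recurrences in quantum computing [13]. The dilation appears only through the term $h_k$ below.

Assume (2) and $\mathcal F<\mathcal F_c$. Write $\bar x_k=x^{(k)}-x^*$, $\bar y_k=y^{(k)}-x^*$ and $\bar w_k=w^{(k)}-w^*$. Let

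$$c=\frac{1+\rho^2}{1-\rho^2},\qquad d=\frac{2\rho}{1-\rho^2},\qquad T=\frac{cI-A}{d}.$$

Since $c\pm d=\kappa^{\pm1/2}$, the symmetric matrix $T$ has norm at most one. Define

$$W_k=d^2\left(\|\bar y_k\|^2-2\rho\,\bar y_k^\top T\bar y_{k-1}+\rho^2\|\bar y_{k-1}\|^2\right),\qquad h_k=d^2\left(\|\bar y_k\|^2-\|T\bar y_k\|^2\right)\ge0 .$$

**Lemma 4.1** *For any choice of the slip bounds $g^{(k)}$, we have $W_0=4\rho^2R^2/(1-\rho^2)$ and*

$$W_k=\|\bar x_k+\bar w_k\|^2+h_k,\qquad W_{k+1}=\rho^2\left(\|\bar x_k-\bar w_k\|^2+h_k\right),\qquad k\ge0. \tag{9}$$

*Proof* The value of $W_0$ follows from $\bar y_{-1}=\bar y_0$ and $(1+\rho^2)I-2\rho T=(1-\rho^2)A$.

Since $c=1+d\rho$, step (1°) reads $p^{(k)}=b+d(Ty^{(k)}-\rho y^{(k-1)})$. Likewise, $x^*+w^*=b+d(Tx^*-\rho x^*)$. Therefore

$$\bar x_k+\bar w_k=d\,(T\bar y_k-\rho\,\bar y_{k-1}).$$

Step (4°) gives $2\bar x_k=d(\rho^{-1}\bar y_{k+1}-\rho\,\bar y_{k-1})$. By subtraction,

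$$\bar x_k-\bar w_k=d\,(\rho^{-1}\bar y_{k+1}-T\bar y_k).$$

Taking the squared norms of these two identities and adding $h_k$, we obtain (9). ■

**Theorem 4.2** *Let (2) hold, let $0<\mathcal F<\mathcal F_c$, and let $\ell\ge0$. For every $y^{(0)}$, Algorithm HB($\ell$) applied to (4) satisfies*

$$err(x^{(k)},w^{(k)})^2\le\left(1+\ell(\rho^{-2}-1)\right)C_\ell\,\theta_\ell^{2k}R^2,\qquad k\ge0. \tag{10}$$

*Proof* Write $\theta=\theta_\ell$, $t=t_\ell$, $g^*=G(x_\nu^*)$ and $z_j=\theta^{-2j}\|x_\nu^{(j)}-x_\nu^*\|^2$. The Lipschitz continuity of $G$ gives

$$t^{-2}\|g^{(k)}-g^*\|^2\le\theta^{2\ell}\|x_\nu^{(k-\ell)}-x^*_\nu\|^2=\theta^{2k}z_{k-\ell}. \tag{11}$$

Apply Lemma 2.1 to $(x^{(k)},w^{(k)})$ and $(x^*,w^*)$. By (9), (11), $h_k\ge0$ and $\rho\gamma(t)=\theta$,

$$\theta^{-2(k+1)}W_{k+1}\le\theta^{-2k}W_k+\left(1-\rho^2/\theta^2\right)(z_{k-\ell}-z_k). \tag{12}$$

We sum these inequalities and use $\rho<\theta<1$ to get

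$$\theta^{-2k}W_k\le W_0+(1-\rho^2)\sum_{j=-\ell}^{-1}z_j .$$

For $j<0$ we have $z_j\le\|\bar y_0\|^2\le\sqrt\kappa\,R^2$, because $x_\nu^*\ge0$. Moreover, $(1-\rho^2)\sqrt\kappa=(1+\rho)^2\le4$. Hence

$$W_k\le4\left(\frac{\rho^2}{1-\rho^2}+\ell\right)\theta^{2k}R^2,\qquad k\ge0.$$

Finally, the parallelogram law and (9) give $err(x^{(k)},w^{(k)})^2\le\frac12(W_k+\rho^{-2}W_{k+1})$, and (10) follows. ■

## 5. Implementation

We keep the assumptions of Theorem 4.2.

### 5.1. *Stopping criterion*

The residual $r^{(k)}=Ax^{(k)}+w^{(k)}-b$ needs no product of its own. Indeed, by step (4°), $Ax^{(k)}$ is a combination of $Ay^{(k+1)}$ and $Ay^{(k-1)}$.

**Lemma 5.1** *For $\ell=0$ and $\gamma=\gamma(\mathcal F)$, we have $err(x^{(k)},w^{(k)})\le2\gamma\|r^{(k)}\|/(1-\theta_0)$.*

*Proof* Lemma 2.1 with $t=\mathcal F$ gives $\|\bar x_k-\bar w_k\|\le\gamma\|\bar x_k+\bar w_k\|$. In particular, $err(x^{(k)},w^{(k)})\le\gamma\|\bar x_k+\bar w_k\|$. Since $r^{(k)}=A\bar x_k+\bar w_k$,

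$$\bar x_k+\bar w_k=(I+A)^{-1}\left((I-A)(\bar x_k-\bar w_k)+2r^{(k)}\right).$$

Therefore $\|\bar x_k+\bar w_k\|\le\theta_0\|\bar x_k+\bar w_k\|+2\|r^{(k)}\|$, and the assertion follows. ■

### 5.2. *Inner loops of fixed length*

If $G$ is expensive, one may prefer to update the slip bounds only once in $N$ iterations. Split the integers into the cycles $\{iN,\dots,iN+N-1\}$, and let $\mathcal C(k)$ be the cycle preceding the one that contains $k$. In step (2°), take

$$g^{(k)}=G\Big(\frac1N\sum_{j\in\mathcal C(k)}x_\nu^{(j)}\Big). \tag{13}$$

This is an inexact method of successive approximations. It converges for every $N$, with no inner stopping test.

**Corollary 5.2** *The algorithm with the rule (13) satisfies (10) with $\ell=2N-1$.*

*Proof* Every $j\in\mathcal C(k)$ satisfies $k-\ell\le j<k$. By the convexity of the squared norm and $\theta<1$, the left-hand side of (11) is at most $\theta^{2k}N^{-1}\sum_{j\in\mathcal C(k)}z_j$. So (12) holds with this mean of the $z_j$ in place of $z_{k-\ell}$. In the summation, each $z_j$ enters the means with total weight at most one, and only at steps later than $j$. All terms with $j\ge0$ are therefore absorbed, and at most $N\le\ell$ terms with $j<0$ remain. The rest of the proof of Theorem 4.2 is unchanged. ■

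## 6. Worst-case problems

A *$k$-product method* receives $m$, $\kappa$, $\mathcal F$, $b$, $y^{(0)}$, $Ay^{(0)}$ and the diagonal of $A$. It chooses $k$ vectors one after another, obtains their products with $A$, and returns a pair $(x,w)$. Its choices and its output may be arbitrary measurable functions of the information received so far and of a random seed. The class includes nested and merged loops built from projections, or from interior-point or Newton steps with inner Krylov solvers and the preconditioners of [9, Section 5.1].

We follow two familiar principles: the unknowns are arranged in a chain along which information spreads slowly [14, 15], and the chain is hidden by random rotations [18]. The specific task is to build the chain from a symmetric matrix and a friction law that the method knows, in such a way that every link turns (6) into an equality.

### 6.1. *A chain of sliding layers*

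Fix $t\in(0,\mathcal F_c)$, and put $\gamma=\gamma(t)$ and $\theta=\rho\gamma<1$. In the nodal space $\mathbb R^3$, with the normal coordinate first, let

$$a=\begin{pmatrix}1\\t\\0\end{pmatrix},\quad u=\begin{pmatrix}0\\1\\0\end{pmatrix},\quad e=\frac1{\sqrt{1+\gamma^2}}\begin{pmatrix}\gamma\\-1\\0\end{pmatrix},\quad f=\frac1{\sqrt{1+\gamma^2}}\begin{pmatrix}1\\\gamma\\0\end{pmatrix}.$$

The vectors $e$ and $f$ are orthonormal. Since $\gamma^2-1=2t\gamma$,

$$e+\gamma f\ \text{ is a multiple of }a,\qquad e-\gamma f\ \text{ is a multiple of }u. \tag{14}$$

Put $f_0=a/\|a\|$ and $f_j=f$ for $j\ge1$.

Divide $m=(L+1)(M+1)$ nodes into the layers $0,\dots,L$, each of $M+1$ nodes. For $z\in\mathbb R^3$ and $v\in\mathbb R^{M+1}$, let $[z,v]_j\in\mathbb R^{3m}$ equal $v_iz$ at the $i$th node of layer $j$ and vanish in the other layers. Let $V\subset\mathbb R^{M+1}$ be the orthogonal complement of the vector $\mathbf 1$ of ones.

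Given orthogonal transformations $Q_1,\dots,Q_L$ of $V$, define $S$ by

$$S[f_{j-1},v]_{j-1}=[e,Q_jv]_j,\qquad S[e,v]_j=[f_{j-1},Q_j^\top v]_{j-1},\qquad v\in V,\ 1\le j\le L,$$

and by $S=0$ on the orthogonal complement of these $2L$ mutually orthogonal subspaces. Then $S$ is symmetric with zero diagonal, and $S^2$ is an orthogonal projector that does not depend on the $Q_j$. The matrix

$$A=(I+\rho S)^{-1}(I-\rho S)=I-dS+(c-1)S^2 \tag{15}$$

has the eigenvalues $\kappa^{-1/2}$, $1$ and $\kappa^{1/2}$, so it satisfies (2).

Fix a unit vector $v_0\in V$, put $v_j=Q_jv_{j-1}$, and define

$$r=\frac1{2\rho}[f_0,v_0]_0,\qquad\xi=r+\frac12\sum_{j=1}^L\theta^{j-1}[e+\gamma f,v_j]_j,\qquad\omega=\frac12\sum_{j=1}^L\theta^{j-1}[e-\gamma f,v_j]_j .$$

With $K=\|\xi\|+\|\omega\|$, let

$$y^{(0)}=K\sum_{j=0}^L[a,\mathbf 1]_j,\qquad\hat w=K\sum_{j=0}^L[u,\mathbf 1]_j,\qquad b=y^{(0)}+\hat w+r .$$

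Note that $Ay^{(0)}=y^{(0)}$ and that $K$ does not depend on the $Q_j$. Hence none of the initial data of a $k$-product method depends on the $Q_j$.

**Lemma 6.1** *Let $x^*=y^{(0)}+\xi$. Then $w^*=b-Ax^*$ equals $\hat w+\omega$, and $(x^*,w^*)$ is $tx_\nu^*$-admissible. The number $R=\|\xi\|_A>0$ does not depend on the $Q_j$, and*

$$R^2\le\frac{1-\rho^2}{4\rho^2(1-\theta^2)}. \tag{16}$$

*Proof* We have $\rho(\xi-\omega+r)=\sum_{j=0}^L\theta^j[f_j,v_j]_j$. Since $S[f_L,v_L]_L=0$,

$$\rho S(\xi-\omega+r)=\sum_{j=1}^L\theta^{j-1}[e,v_j]_j=\xi+\omega-r .$$

This means that $(I-\rho S)\xi=(I+\rho S)(r-\omega)$, that is, $A\xi=r-\omega$. Hence $w^*=\hat w+\omega$.

By (14) and the choice of $K$, at every node $x^*$ is a non-negative multiple of $a$ and $w^*$ is a non-negative multiple of $u$. So (5) holds with $g=tx^*_\nu$. Finally,

$$R^2=\xi^\top(r-\omega)=\frac1{4\rho^2}+\frac{\gamma^2-1}4\sum_{j=1}^L\theta^{2j-2}\le\frac1{4\rho^2}\left(1+\frac{\theta^2-\rho^2}{1-\theta^2}\right),$$

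which is (16). ■

The next lemma shows that $k$ rounds of products reveal almost nothing about $v_{k+1},\dots,v_L$.

**Lemma 6.2** *Let $Q_1,\dots,Q_L$ be independent and Haar distributed, and let $M>sk$. Suppose that a deterministic procedure works in $k$ rounds. In each round it requests, for every $j$, at most $s$ vectors of the form $Q_jv$ or $Q_j^\top v$, the requests being determined by the answers from earlier rounds. Then every estimate $\hat v_j$ computed from the answers satisfies*

$$\mathsf E\|\hat v_j-v_j\|^2\ge1-\frac{sk^2}{M-sk},\qquad k<j\le L .$$

*Proof* Let $\mathcal H_i$ be the record of the first $i$ rounds. Let $V_{j,i}$ be spanned by the arguments $v$ of the requests $Q_jv$ and by the answers $Q_j^\top v$ in these rounds. Then $\dim V_{j,i}\le sk$, and $\mathcal H_i$ determines the restriction of $Q_j$ to $V_{j,i}$.

Conditionally on $\mathcal H_i$, the $Q_j$ are independent, and each is uniform among the orthogonal transformations with that restriction. This follows by induction on $i$. Given $\mathcal H_{i-1}$, the next requests are fixed and each concerns a single $Q_j$. Moreover, a Haar transformation conditioned on the image or preimage of a fixed vector is uniform on the corresponding coset of the stabilizer.

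Let $P_{j,i}$ be the orthogonal projector onto $V_{j,i}$. Conditioning on $\mathcal H_i$ and on all the transformations except $Q_j$, we obtain

$$v_j=Q_jP_{j,i}v_{j-1}+\zeta. \tag{17}$$

Here the first term is fixed, and $\zeta$ is uniform on the sphere of squared radius $1-\|P_{j,i}v_{j-1}\|^2$ in a fixed subspace of dimension at least $M-sk$.

Put $\varepsilon_{j,i}=\mathsf E\|P_{j,i}v_{j-1}\|^2$, so that $\varepsilon_{j,0}=0$. For $i<k$ and $j<L$, the projector $P_{j+1,i+1}$ is determined by $\mathcal H_i$ and $Q_{j+1}$. It is therefore fixed under the conditioning in (17). Since its rank is at most $sk$ and $\zeta$ has mean zero,

$$\varepsilon_{j+1,i+1}\le\varepsilon_{j,i}+\frac{sk}{M-sk}.$$

For $j>k$, we apply this $k$ times and get $\varepsilon_{j,k}\le sk^2/(M-sk)$. For $i=k$, the estimate $\hat v_j$ is also fixed under the conditioning in (17). Hence $\mathsf E\|\hat v_j-v_j\|^2\ge\mathsf E\|\zeta\|^2=1-\varepsilon_{j,k}$. ■

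### 6.2. *Coulomb friction*

**Theorem 6.3** *Let $\kappa>1$, $0<\mathcal F<\mathcal F_c$, $k\ge0$ and $\epsilon\in(0,1)$. For every $k$-product method there are a problem (1) satisfying (2) and an initial guess with $R>0$ for which*

$$\mathsf E\,err(x,w)^2\ge(1-\epsilon)\,C_0\,\theta_0^{2k}R^2 .$$

*Consequently, (3) holds, and the minimum is attained by Algorithm HB(0).*

*Proof* Use the construction with $t=\mathcal F$, $L>k$, and independent Haar distributed $Q_j$. Then $\theta=\theta_0$. By Lemmas 6.1 and 2.2, $x^*$ is the unique solution of (1).

Fix the random seed of the method. By (15), one product with $A$ can be evaluated in one round of Lemma 6.2 with $s=2$. For $j\ge1$, the part of $(x^*-y^{(0)},w^*-\hat w)$ in layer $j$ is the image of $v_j$ under a fixed linear mapping. This mapping multiplies squared lengths by $\frac12(1+\gamma^2)\theta^{2j-2}$. Projecting the corresponding part of $(x-y^{(0)},w-\hat w)$ onto its range does not increase the error and produces an estimate $\hat v_j$. Lemma 6.2 and (16) now give, for large $M$,

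$$\begin{aligned}\mathsf E\,err(x,w)^2&\ge\left(1-\frac{sk^2}{M-sk}\right)\frac{1+\gamma^2}2\sum_{j=k+1}^L\theta^{2j-2}\\&\ge\left(1-\frac{sk^2}{M-sk}\right)\left(1-\theta^{2(L-k)}\right)\frac{2(\rho^2+\theta^2)}{1-\rho^2}\,\theta^{2k}R^2 .\end{aligned} \tag{18}$$

For large $L$ and $M$, the product of the first two factors exceeds $1-\epsilon$. We average over the seed and exchange the two expectations. Since $R$ does not depend on the $Q_j$, some choice of them satisfies the asserted inequality. The matching upper bound is (10) with $\ell=0$. ■

**Corollary 6.4** *Let $0<\mathcal F<\mathcal F_c$ and $0<\epsilon<\sqrt{C_0}$. The least $k$ for which some $k$-product method guarantees $\mathsf E\,err(x,w)^2\le\epsilon^2R^2$ for all problems (1) satisfying (2) and all initial guesses is*

$$k=\left\lceil\frac{\ln(\sqrt{C_0}/\epsilon)}{\ln(1/\theta_0)}\right\rceil,\qquad\text{where}\qquad\frac{\kappa-1}{2\sqrt\kappa\,(1-\psi)}\le\frac1{\ln(1/\theta_0)}\le\frac{\kappa+1}{2\sqrt\kappa\,(1-\psi)} .$$

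*Proof* The formula for $k$ restates (3). The bounds follow from

$$\ln(1/\theta_0)=\int_{\mathcal F}^{\mathcal F_c}\frac{dt}{\sqrt{1+t^2}},\qquad\sqrt{1+\mathcal F_c^2}=\frac{\kappa+1}{\kappa-1}.\qquad\blacksquare$$

The restriction on $\mathcal F$ cannot be removed from any error bound that tends to zero and depends only on $\kappa$, $\mathcal F$, $k$ and $R$.

**Corollary 6.5** *Let $\mathcal F\ge\mathcal F_c$. For every $k$ and every $k$-product method there are a uniquely solvable problem (1) satisfying (2) and an initial guess such that $\mathsf E\,err(x,w)^2\ge2R^2>0$.*

*Proof* Apply Theorem 6.3 with $\kappa'<\kappa$, and let the corresponding $\rho'$ increase to $\hat\rho=1/\gamma(\mathcal F)\le\rho$. Then $\theta_0\to1$ and $C_0\to2(1+\hat\rho^2)/(1-\hat\rho^2)>2$. ■

*Remark 2* Every function of the matrix (15) is a combination of $I$, $S$ and $S^2$. Theorem 6.3 therefore remains true if each product may be replaced by an exact solve with $A+\alpha I$, $\alpha\ge0$.

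*Remark 3* The factor $\theta_0$ is optimal also for the zero initial guess. For $k\ge1$, take $L=k+1$ and $M=4k^2+2k$, so that $m=O(k^3)$. The first line of (18) gives $\mathsf E\,err(x,w)^2\ge\frac12\theta_0^{2k}$, whether or not the method uses $y^{(0)}$. For fixed $\kappa$ and $\mathcal F$, we have $\|x^*\|_A^2=R^2+\|y^{(0)}\|^2=O(k^3)$.

### 6.3. *Delayed slip bounds*

A lag is a real restriction only if the method cannot evaluate the friction law by itself. We therefore consider (4) with an unknown $G$. A $k$-product method *has lag* $\ell\ge1$ if it accesses $G$ in the following way only. After $i$ products, $i=0,1,\dots$, it may submit one vector $z\in\mathbb R^m_+$, and it receives $G(z)$ after $i+\ell$ products.

**Theorem 6.6** *Let $\kappa>1$, $0<\mathcal F<\mathcal F_c$ and $k\ge\ell\ge1$. Let $e_k$ be the infimum, over $k$-product methods with lag $\ell$, of the worst-case value of $\mathsf E\,err(x,w)^2/R^2$. The worst case is taken over all problems (4) satisfying (2), with any $\mathcal F$-Lipschitz $G$, and over all initial guesses with $R>0$. Then*

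$$C_\ell\,\theta_\ell^{2k}\le e_k\le\left(1+\ell(\rho^{-2}-1)\right)C_\ell\,\theta_\ell^{2(k-\ell)} .$$

*Thus the optimal convergence factor is the root $\theta_\ell$ of (8).*

*Proof* For the upper bound, spend $\ell$ products waiting for $G((y_\nu^{(0)})^+)$, run Algorithm HB($\ell$), and apply Theorem 4.2.

For the lower bound, use the construction with $t=t_\ell$ and $L>k$, so that $\theta=\theta_\ell$. Define a linear mapping $U$ on $\mathbb R^m$ as follows. For $1\le j\le L-\ell$, it sends $v\in V$ placed in layer $j$ to $Q_{j+\ell}\cdots Q_{j+1}v$ placed in layer $j+\ell$. It vanishes on the orthogonal complement of these vectors. Then $\|U\|\le1$, so that

$$G(z)=\left(tx_\nu^*+\mathcal F\,U(z-x^*_\nu)\right)^+$$

is $\mathcal F$-Lipschitz. Since $G(x^*_\nu)=tx_\nu^*$, Lemmas 6.1 and 2.2 show that $x^*$ is the unique solution of (4).

In layer $j\ge1$, the vector $\xi_\nu$ equals $\theta^jv_j$ times a constant independent of $j$. Since $t=\mathcal F\theta^{-\ell}$, the vector $t\xi_\nu-\mathcal FU\xi_\nu$ vanishes in all layers $j>\ell$. Also $Uy^{(0)}_\nu=0$. Hence $tx^*_\nu-\mathcal FUx_\nu^*$ depends on the $Q_j$ only through $v_1,\dots,v_\ell$.

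The procedure of Lemma 6.2 can compute $v_1,\dots,v_\ell$ in its first $\ell$ rounds, with one request per round. For a vector $z$ submitted after $i$ products, it can compute $Uz$ in the rounds $i+1,\dots,i+\ell$, with at most one request per transformation in each round. At most $\ell$ submissions are pending at any time. The whole method is thus simulated in $k$ rounds with $s=\ell+3$, and (18) applies. Letting $L,M\to\infty$, we obtain the lower bound. ■

## 7. Conclusions and comments

For $0<\mathcal F<\mathcal F_c$, we have found the exact worst-case error (3) of solving the Coulomb problem with a given number of matrix-vector products. Friction multiplies the classical factor $\rho$ for linear systems by $\mathcal F+\sqrt{1+\mathcal F^2}$. The result supports the one-loop strategy of [9], since an algorithm of this kind is optimal. It also shows the limit of that strategy: no method avoids the product of $\sqrt\kappa$ and $(1-\psi)^{-1}$. A lag in the slip bounds worsens the factor according to (8), but it does not narrow the range of $\mathcal F$ in which our algorithm converges.

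The scope of the results is limited in two respects. First, the matrices in Section 6 are constructed algebraically and their size grows with $k$. They do not come from a finite element mesh, and methods that use the underlying differential equation may do better on such meshes. Second, the condition $\mathcal F<\mathcal F_c$ is restrictive for ill-conditioned problems. For the value $\kappa\approx6.7\times10^3$ reported in [9], it gives $\mathcal F_c\approx0.024$, which is below the coefficients tested there. By Corollary 6.5, a rate in that regime that is independent of $m$ must use more about the problem than its spectral bounds. We have not tested Algorithm HB numerically, and the convergence of Algorithm PFC itself is not settled here.
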